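# BOUNDING THE NUMBER OF DESTABILIZING PHASES IN PIECEWISE SMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous function of $n$ variables has a local supporting hyperplane at a point exactly when its value cannot be lowered by splitting the point into nearby phases. For differentiable functions two phases reveal any instability, whereas in general $n+1$ may be needed. We ask how many are needed for piecewise smooth functions in abs-normal form. For the abs-linearization we bound this number in terms of the defect $k$ alone, that is, the number of active switching variables minus the rank of their Jacobian. Two phases suffice under the linear independence kink qualification (LIKQ), four suffice for $k=1$, and $6(k+1)^2\,2^{k+1}$ suffice in general. Conversely, $2^{k+1}$ phases may be needed, even under the Mangasarian–Fromovitz kink qualification (MFKQ). For the nonlinear function itself, with $s$ active switching variables, $s+2$ phases suffice and may be needed under LIKQ. For $C^2$ data satisfying LIKQ, this bound drops to the largest $m$ with $m(m-1)/2\le s+1$ for all but at most one member of a one-parameter family of perturbations, and this is sharp. Finally, for abs-linear functions of defect one, testing stability against two phases is co-NP-complete, although testing stability against all splits is polynomial.

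**Key words.** multiphase stability, Fréchet subdifferential, Carathéodory number, convex envelope, kink qualification, Borsuk–Ulam theorem, abs-normal form

**AMS subject classifications.** 49J52, 52A35, 90C56

## 1. Introduction and motivation.

Many nonsmooth objectives are evaluated by programs whose only nonsmooth instructions are abs, min, and max. Such a function $\varphi$ can be written in abs-normal form, and algorithmic differentiation supplies a piecewise linear model $\psi=\Delta\varphi(\mathring x;\cdot)$ at any point $\mathring x$ [7]. Walther and Griewank [19] related several convexity properties of $\varphi$ to those of $\psi$. One of them is the existence of a local supporting hyperplane (SUP), i.e., of a vector $g$ with

$$\varphi(x)\ge\varphi(\mathring x)+g^\top(x-\mathring x)\quad\text{for all }x\text{ near }\mathring x .$$

The same property for $\psi$ at the origin is called first-order support (FOS). It says that $\varphi$ has a regular, or Fréchet, subgradient at $\mathring x$.

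These authors also gave support a thermodynamic meaning, with $\varphi$ the Gibbs energy of a mixture and $\mathring x$ its feed. An *$m$-split* of $\mathring x$ consists of *phases* $x_1,\dots,x_m$ and weights $\mu_j\ge0$ with $\sum_j\mu_j=1$ and $\sum_j\mu_jx_j=\mathring x$. We call it *destabilizing* if its *energy* $\sum_j\mu_j\varphi(x_j)$ is less than $\varphi(\mathring x)$. The *phase number* $\pi(\varphi)$ is the least $m$ such that every ball about $\mathring x$ contains a destabilizing $m$-split. If there is no such $m$, we set $\pi(\varphi)=\infty$.

**Lemma 1.1.** *Let $\varphi$ be continuous near $\mathring x\in\mathbb R^n$. If SUP holds, then $\pi(\varphi)=\infty$. Otherwise $2\le\pi(\varphi)\le n+1$.*

*Proof.* Averaging the support inequality gives the first claim. The convex envelope of $\varphi$ on a small closed ball is the infimum of the energy over all $(n+1)$-splits in that ball [16, Cor. 17.1.5]. If no such split of the center is destabilizing, the envelope agrees with $\varphi$ there. Any subgradient of the envelope at the center then yields SUP. ∎

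This is essentially [19, Lem. 1.1]. That statement refers to regular subgradients, which is equivalent for piecewise linear functions. For curved functions such as $-x^2$ one has to read it with SUP.

The lemma allows $n+1$ phases. The stability tests used for smooth energies need only two, namely the slightly displaced feed and a trace of one trial phase. This is the tangent plane criterion [2, 14]. At a kink there is no tangent plane, which raises the question of this paper:

*How many phases does it take to destabilize a kink?*

Our main result is that, to first order, the answer is bounded independently of the number of variables, the number of kinks, and their nesting depth. The bound depends only on the *defect* $k$, the amount by which the rank condition LIKQ fails. Write $\mathrm{FOS}_m$ for the stability of $\psi$ against $m$-splits. We obtain the chain in Figure 1, with a number $P(k)$ that satisfies

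$$P(0)=2,\qquad P(1)=4,\qquad 2^{k+1}\le P(k)\le 6(k+1)^2\,2^{k+1}.\tag{1}$$

$$\mathrm{SUP}\Longrightarrow\mathrm{FOS}\underset{(\text{defect }k)}{\Longleftrightarrow}\mathrm{FOS}_{P(k)}\Longrightarrow\cdots\Longrightarrow\mathrm{FOS}_2$$

Fig. 1. *Support and stability against a limited number of phases.*

Thus, under LIKQ, a function has a regular subgradient as soon as its restriction to every line through the point has one. Under MFKQ, on the other hand, a defect logarithmic in $n$ can already force all $n+1$ phases.

Our second contribution concerns $\varphi$ itself, for which curvature creates further phases even under LIKQ. With $s$ active switching variables, the worst case is exactly $s+2$. For $C^2$ data satisfying LIKQ, and apart from a borderline case specified in Theorem 4.3, the sharp rule is $\pi(\pi-1)/2\le s+1$.

We know of no earlier bound for this function class that improves on Carathéodory's theorem. That theorem has been sharpened for connected sets [9] and for sets with convex linear images [3], but these hypotheses are of a different kind. The Shapley–Folkman lemma [17] also gives bounds in terms of a number of coupling equations, but the points it produces satisfy those equations only on average. Here every phase must satisfy them. Our second-order result combines the optimality conditions of [8] with the rank bound of Barvinok [4] and Pataki [15]. The complexity of stationarity tests for piecewise linear functions is studied in [18, 20]. The defect is a natural parameter because it vanishes generically [5].

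The paper is organized as follows. Section 2 recalls the abs-normal form and analyzes four examples that provide all our lower bounds on phase numbers. Section 3 proves the first-order phase rule. Section 4 treats nonlinear functions, and section 5 the complexity of testing two-phase stability. Section 6 gives a summary and the remaining open questions.

## 2. Phase splits for nonsmooth problems.

**The abs-normal form.** A function $\varphi$ belongs to $C^d_{\rm abs}$ if

$$z=F(x,|z|),\qquad \varphi(x)=f(x,|z|),$$

where $f$ and $F$ are $C^d$ and $F_i$ depends on $|z_j|$ only for $j<i$. The components of $z=z(x)\in\mathbb R^s$ are the *switching variables*. Those that do not vanish at $\mathring x$ keep their sign nearby and can be eliminated by substitution. Hence we assume throughout that

$$\mathring x=0,\qquad z(0)=0,\qquad\varphi(0)=0 .$$

Let $Z,L$ be the derivatives of $F$, and $a,b$ those of $f$, with respect to $x$ and $|z|$ at the origin. The matrix $L$ is strictly lower triangular. The abs-linearization is the positively homogeneous function

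$$\psi(v)=a^\top v+b^\top|\zeta(v)|,\qquad\text{where}\quad\zeta=Zv+L|\zeta| .\tag{2}$$

It satisfies $\varphi(v)=\psi(v)+o(\|v\|)$; see [7]. By homogeneity, $\pi(\psi)$ is the least $m$ for which the condition

$$(\mathrm{FOS}_m)\qquad \sum_{j=1}^m\psi(v_j)\ge0\quad\text{whenever}\quad\sum_{j=1}^m v_j=0$$

fails. Taking the phases $tv_j$ with equal weights and $t\downarrow0$ shows that $\pi(\varphi)\le\pi(\psi)$.

**Definition 2.1** (defect and kink qualifications). *Let $r=\operatorname{rank}Z$. The defect is $k=s-r$, and LIKQ means $k=0$. Following* [19], *MFKQ holds if, for every $\sigma\in\{-1,1\}^s$, the matrix $J_\sigma=(\operatorname{diag}(\sigma)-L)^{-1}Z$ has the following property: either $J_\sigma v>0$ is solvable, or $J_\sigma v\ge0$ implies $v=0$.*

**Example problems.** In all four examples $\varepsilon>0$ is a small parameter.

*Example 2.2* (binary tree). Call a function *separable* if it is linear in $(x,|x|)$. We define functions

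$$\theta_k=h_0+|h_1|+\dots+|h_k|$$

of $n=2^{k+1}-1$ variables, with all $h_i$ separable. Start with $\theta_0=0$ on $\mathbb R$. Given $\theta_k$, choose $\kappa>0$ such that $\kappa\sum_{i=0}^k|h_i(x)|\le\|x\|_1$, and set

$$\begin{aligned}\theta_{k+1}(x,x',t)={}&\kappa\Big(h_0(x)+h_0(x')+\sum_{i=1}^k|h_i(x)+h_i(x')|\Big)\\&+\|x\|_1+\|x'\|_1-|t|+2\,\big|\|x\|_1-\|x'\|_1-t\big| .\end{aligned}$$

The example is $\varphi=\psi=\theta_k-\varepsilon\|\cdot\|_1$. Its switching variables are $x_1,\dots,x_n$ and $h_1,\dots,h_k$.

*Example 2.3* (traceless quadratics). Let $m\ge2$ and $s\ge m(m-1)/2-1$. Let $T_1,\dots,T_s$ span the traceless symmetric matrices of order $m-1$. For $u\in\mathbb R^s$ and $y\in\mathbb R^{m-1}$, set

$$\varphi(u,y)=\|u-q(y)\|_1-\varepsilon\|y\|^2,\qquad q_i(y)=y^\top T_iy .$$

*Example 2.4* (flat bumps). Let $\chi_0,\dots,\chi_s$ be nonnegative $C^\infty$ functions on $\mathbb R$. Assume that the sets $\{\chi_i>0\}$ are disjoint subsets of $(0,\infty)$, each accumulating at $0$. For $u\in\mathbb R^s$ and $y\in\mathbb R$, set

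$$\varphi(u,y)=\|u-q(y)\|_1-\varepsilon\sum_{i=0}^s\chi_i(y),\qquad q_i=\chi_i-\chi_0 .$$

*Example 2.5* (coordinate axes). Let $N\ge2$ and $\gamma_i=(1,i)^\top$. For $y\in\mathbb R^N$, let $Q(y)\in\mathbb R^3$ list the upper triangular entries of

$$\sum_iy_i^2\gamma_i\gamma_i^\top-\Big(\sum_iy_i\gamma_i\Big)\Big(\sum_iy_i\gamma_i\Big)^{\!\top}.$$

For $u\in\mathbb R^{N-1}$, set

$$\varphi(u,y)=\|Q(y)\|_1+\|u-q(y)\|_1-\varepsilon\|y\|^2,\qquad q_i(y)=y_i^2-y_N^2 .$$

**Lemma 2.6** (phase numbers for example problems). *For sufficiently small $\varepsilon>0$, one has the following at the origin.*

| | Binary tree | Traceless quadratics | Flat bumps | Coordinate axes |
|---|---|---|---|---|
| Switching variables | $2^{k+1}-1+k$ | $s$ | $s$ | $N+2$ |
| Defect | $k$ | $0$ | $0$ | $3$ |
| $\pi(\varphi)$ | $2^{k+1}$ | $m$ | $s+2$ | between $N$ and $2N$ |

*Proof.* The first two rows can be read off the definitions.

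For the binary tree we prove three claims by induction:

- $\theta_k\ge0$;
- the zeros of $\theta_k$ are the nonnegative multiples of $2^{k+1}$ nonzero vectors $\omega_j$;
- a nonnegative combination of the $\omega_j$ vanishes if and only if all its coefficients are equal.

For $k=0$ take $\omega_j=\pm1$. In the induction step we may assume $\|x\|_1\ge\|x'\|_1$, by the symmetry $(x,x',t)\mapsto(x',x,-t)$. Put $e=\big|\|x\|_1-\|x'\|_1-t\big|$. Then $|t|\le\|x\|_1-\|x'\|_1+e$, and the choice of $\kappa$ gives

$$\theta_{k+1}(x,x',t)\ge\big(\kappa\theta_k(x)-\|x'\|_1\big)+\big(2\|x'\|_1-e\big)+2e=\kappa\theta_k(x)+\|x'\|_1+e .$$

Equality holds if $x'=0$ and $e=0$. Hence the new zero set is generated by the vectors $(\omega_j,0,\|\omega_j\|_1)$ and $(0,\omega_j,-\|\omega_j\|_1)$. In a nonnegative combination, the first two blocks vanish exactly when the coefficients are constant within each family. The last coordinate then vanishes exactly when the two constants agree. This completes the induction.

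It follows that $\sum_j\theta_k(v_j)$ is positive on the compact set

$$\Big\{(v_1,\dots,v_n):\ \sum_jv_j=0,\ \sum_j\|v_j\|_1=1\Big\},\qquad n=2^{k+1}-1 .\tag{3}$$

For small $\varepsilon$, so is $\sum_j\psi(v_j)$. On the other hand, $\sum_j\omega_j=0$ and $\sum_j\psi(\omega_j)<0$. Thus $\pi(\psi)=2^{k+1}$.

In the other three examples, every split of the origin has $\sum_j\mu_ju_j=0$. Therefore

$$\sum_j\mu_j\|u_j-q(y_j)\|_1\ge\Big\|\sum_j\mu_jq(y_j)\Big\|_1 .\tag{4}$$

For the traceless quadratics, consider an $(m-1)$-split and put $Y=\sum_j\mu_jy_jy_j^\top$. Since $\sum_j\mu_jy_j=0$, the matrix $Y$ is singular. By (4), the energy is at least $\sum_i|\langle T_i,Y\rangle|-\varepsilon\operatorname{tr}Y$. The sum vanishes only at multiples of the identity, so it is bounded away from zero on the singular matrices $Y\succeq0$ of trace one. Hence the energy is nonnegative for small $\varepsilon$. Conversely, let $y_1,\dots,y_m$ be the vertices of a small regular simplex centered at $0$. With $u_j=q(y_j)$ and equal weights they form a destabilizing split.

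For the flat bumps, put $\bar\chi_i=\sum_j\mu_j\chi_i(y_j)$. If one of these means vanishes, then each of them is at most $\sum_{i\ge1}|\bar\chi_i-\bar\chi_0|$. By (4), the energy is then nonnegative for $\varepsilon\le1/(s+1)$. So a destabilizing split has $s+1$ phases with $y>0$, and hence another one with $y<0$. Conversely, choose small $y_0,\dots,y_s$ with $\chi_i(y_i)>0$, and weights $\mu_i$ proportional to $1/\chi_i(y_i)$ with total $1/2$. Add the phase $y=-2\sum_i\mu_iy_i$ with weight $1/2$, and put $u=q(y)$ in every phase. This split is destabilizing.

For the coordinate axes, $Q$ vanishes exactly on the axes. Indeed, $\sum_iy_i^2\gamma_i\gamma_i^\top$ has rank two as soon as two coordinates are nonzero. Consider an $(N-1)$-split and put $\tilde y_j=\sqrt{\mu_j}\,y_j$. By (4), its energy is at least

$$\sum_j\|Q(\tilde y_j)\|_1+\Big\|\sum_jq(\tilde y_j)\Big\|_1-\varepsilon\sum_j\|\tilde y_j\|^2 .$$

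The first two terms vanish only if every $\tilde y_j$ lies on an axis and all $N$ axes carry the same sum of squares. With $N-1$ vectors this forces $\tilde y_j=0$ for all $j$. By homogeneity and compactness, the energy is nonnegative for small $\varepsilon$. The $2N$ phases $y=\pm te_i$, $u=q(y)$, with equal weights, form a destabilizing split for every $t>0$. ∎

## 3. First-order stability conditions.

**Complementarity cones.** We separate the switching variables into positive and negative parts, as is customary when abs-normal problems are written with complementarity constraints [10].

**Definition 3.1.** *For $A\in\mathbb R^{k\times2s}$, let*

$$C=\{p=(p^+,p^-)\in\mathbb R^{2s}_+:\ Ap=0,\ \ p_i^+p_i^-=0\text{ for all }i\}.$$

*We denote by $P(k)$ the least number such that, for all $s$ and $A$, every finite sum of elements of $C$ is a sum of $P(k)$ elements of $C$.*

Zero summands are allowed. It is not obvious that $P(k)$ is finite, since $s$ is unrestricted. The link to phase splits is given by the linear maps

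$$Gp=p^+-p^--L(p^++p^-),\qquad\beta(p)=b^\top(p^++p^-).$$

**Proposition 3.2** (regrouping). *Let* (2) *have defect $k$, and suppose $m=P(k)<\infty$. For any $v_1,\dots,v_M$ there are $v'_1,\dots,v'_m$ with*

$$\sum_lv_l'=\sum_jv_j\qquad\text{and}\qquad\sum_l|\zeta(v'_l)|=\sum_j|\zeta(v_j)| .$$

*In particular, $\sum_l\psi(v'_l)=\sum_j\psi(v_j)$.*

*Proof.* Choose $W\in\mathbb R^{k\times s}$ whose null space is the range of $Z$, and put $A=WG$. Let $p(v)$ consist of the positive and negative parts of $\zeta(v)$. Then $Gp(v)=Zv$, so $p(v)\in C$. Conversely, for $p\in C$ the equation $Zv=Gp$ is solvable. Each solution satisfies $p(v)=p$, because the triangular system in (2) determines $\zeta$ uniquely.

Write $\sum_jp(v_j)=p^1+\dots+p^m$ with $p^l\in C$, and choose $v_l'$ with $Zv'_l=Gp^l$. The vector $\sum_jv_j-\sum_lv'_l$ lies in $\ker Z$. Adding it to $v_1'$ leaves $\zeta(v_1')$ unchanged and gives both identities. ∎

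We need some terminology. An *index* of $p$ is an $i$ with $p_i^++p_i^->0$. The vector $p$ *conforms* to a signature $\sigma\in\{-,+\}^J$ if $p_i^{-\sigma_i}=0$ for all $i\in J$. Elements of $C$ that conform to a common signature on $\{1,\dots,s\}$ have their sum in $C$.

An element of $C$ is *short* if it has at most $k+1$ indices. Every $p\in C$ is a sum of short elements. To see this, note that the nonnegative vectors in $\ker A$ supported within the support of $p$ form a pointed cone contained in $C$. Its extreme rays are supported on minimal dependent sets of columns of $A$, and these have at most $k+1$ members.

**Extracting two phases.** The next lemma is the key step. It merges an arbitrary family into two elements of $C$, apart from a remainder whose members each involve one of only $k$ indices. We use the Borsuk–Ulam theorem, which states that every continuous odd map $S^k\to\mathbb R^k$ has a zero [13]. The parametrization by the sphere is the one known from the Hobby–Rice theorem and necklace splitting [1, 11].

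**Lemma 3.3** (extraction). *Let $p^1,\dots,p^M\in C$ conform to a common signature on a possibly empty set $J$. Then there are a set $I$ of at most $k$ indices outside $J$ and numbers $\rho_l\in[0,1]$ such that*

1. *$\rho_l=1$ whenever $p^l$ has no index in $I$;*
2. *$\sum_l\rho_lp^l=q+q'$ with $q,q'\in C$.*

*If $J=\emptyset$, then $q$ and $q'$ conform to opposite signatures on $\{1,\dots,s\}$.*

*Proof.* Number the indices outside $J$ as $1,\dots,N$. For $t\in[-1,1]^N$, let $\rho_l(t)$ be the product of $|t_i|$ over the indices $i\notin J$ of $p^l$. Put

$$w(t)=\sum_l\rho_l(t)\,p^l\in\ker A .$$

Define $q(t)\in\mathbb R^{2s}_+$ by

$$q_i^\pm(t)=\begin{cases}\tfrac12w_i^\pm(t)&\text{if }i\in J,\\ w_i^\pm(t)&\text{if }i\notin J\text{ and }\pm t_i>0,\\ 0&\text{otherwise.}\end{cases}$$

For $i\notin J$, every term of $w_i^\pm(t)$ contains the factor $|t_i|$. Hence $q$ is continuous. Moreover, $q_i^+(t)\,q_i^-(t)=0$ for all $i$, by hypothesis on $J$ and by construction elsewhere. Since $w$ is even, we have $q(t)+q(-t)=w(t)$. Therefore the map $t\mapsto Aq(t)\in\mathbb R^k$ is odd.

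For $\xi=(\xi_0,\dots,\xi_k)\in S^k$, cut $[0,N]$ into consecutive intervals $E_0,\dots,E_k$ of lengths $N\xi_0^2,\dots,N\xi_k^2$. Set

$$t_i(\xi)=\sum_{j=0}^k\operatorname{sgn}(\xi_j)\,\operatorname{length}\big(E_j\cap[i-1,i]\big).$$

This map is odd. It is continuous because the length of $E_j$ tends to zero with $\xi_j$. Furthermore, $|t_i(\xi)|=1$ unless one of the $k$ cut points lies in $(i-1,i)$.

By the Borsuk–Ulam theorem there is a point $t=t(\xi)$ with $Aq(t)=0$. Then $q(t)$ and $q(-t)$ belong to $C$. Both assertions hold with $\rho_l=\rho_l(t)$ and $I=\{i:|t_i|<1\}$. If $J=\emptyset$, choose $\sigma$ with $\sigma_it_i\ge0$ for all $i$. Then $q(t)$ conforms to $\sigma$ and $q(-t)$ to $-\sigma$. ∎

**Theorem 3.4** (Carathéodory number of complementarity cones). *The relations* (1) *hold for all $k\ge0$.*

*Proof.* The lower bound follows from Proposition 3.2 and the binary tree example. For the upper bounds, let $w$ be a finite sum of elements of $C$. We may assume that they are short.

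If $k=0$, then $w=(w^+,0)+(0,w^-)$ is a decomposition into two elements of $C$.

If $k=1$, apply Lemma 3.3 with $J=\emptyset$. We obtain $q$ and $q'$ conforming to some $\sigma$ and to $-\sigma$. If $I=\emptyset$, we are done. Otherwise $I=\{i\}$, and we let $\sigma'$ be $\sigma$ with the $i$th sign reversed. Each nonzero remainder $(1-\rho_l)p^l$ has the index $i$ and at most one other index. So it conforms to one of $\sigma,-\sigma,\sigma',-\sigma'$. Summing within these four classes writes $w$ as a sum of four elements of $C$.

For general $k\ge1$ we apply the lemma in $k+1$ rounds. Set

$$\ell=2k+2,\qquad M_0=1,\qquad M_i=\ell\, i\,2^i\quad(1\le i\le k+1).$$

Then

$$S\equiv M_0+\dots+M_k=1+\ell\big((k-1)2^{k+1}+2\big)\le\ell\,k\,2^{k+1}.$$

We also have $2kS\le\ell k^22^{k+2}\le e^\ell$. For $k=1,2$ the last inequality reads $32\le e^4$ and $384\le e^6$. From $k=2$ on, its left side grows by a factor of at most $6<e^2$ in each step.

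We first record a covering property, obtained by the usual random choice; cf. [12].

(∗) *If $|J|\le kS$ and $0\le i\le k+1$, there are $M_i$ signatures on $J$ such that every assignment of signs to $i$ elements of $J$ is extended by one of them.*

This is trivial for $i=0$. For $i\ge1$ there are at most $(2|J|)^i\le e^{\ell i}$ such assignments. Each is missed by $M_i$ independent uniform signatures with probability $(1-2^{-i})^{M_i}<e^{-\ell i}$. This proves (∗).

We now construct, for $i=0,\dots,k+1$, a set $J_i$ with $|J_i|\le k(M_0+\dots+M_{i-1})$ and a decomposition of $w$ into elements of $C$ of two kinds:

- at most $2(M_0+\dots+M_{i-1})$ *finished* elements;
- finitely many short *pending* elements, each with at least $i$ indices in $J_i$.

For $i=0$, take $J_0=\emptyset$ and declare all summands pending.

Let the construction be done for some $i\le k$. Pending elements with more than $i$ indices in $J_i$ are left unchanged. By (∗), those with exactly $i$ indices in $J_i$ can be divided into $M_i$ groups, each conforming to one signature on $J_i$. Apply Lemma 3.3 to each group with $J=J_i$. Declare $q$ and $q'$ finished, and declare the nonzero remainders $(1-\rho_l)p^l$ pending. Let $J_{i+1}$ be the union of $J_i$ and the sets $I$ of all groups.

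This adds at most $2M_i$ finished elements and at most $kM_i$ indices. Each new pending element is short, has $i$ indices in $J_i$, and has a further one in $J_{i+1}\setminus J_i$. The step is complete.

At stage $k+1$, all indices of each pending element lie in $J_{k+1}$, because it is short. By (∗), the pending elements fall into $M_{k+1}$ groups whose sums belong to $C$. Altogether $w$ is a sum of at most

$$2S+M_{k+1}\le(2k+2)(3k+1)\,2^{k+1}\le6(k+1)^2\,2^{k+1}$$

elements of $C$. ∎

**The phase rule.** We can now answer our question to first order.

**Theorem 3.5** (first-order phase rule). *Let $\varphi\in C^1_{\rm abs}$ have defect $k$ at $\mathring x$. Then FOS is equivalent to $\mathrm{FOS}_{P(k)}$. If FOS fails, then $\pi(\varphi)\le\pi(\psi)\le P(k)$. In particular, under LIKQ, $\varphi$ has a regular subgradient at $\mathring x$ if and only if*

$$\psi(v)+\psi(-v)\ge0\quad\text{for all }v\in\mathbb R^n .$$

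*For every $k$ there is an abs-linear function of defect $k$ that satisfies MFKQ and has phase number $2^{k+1}=n+1$.*

*Proof.* If FOS fails, then $\mathrm{FOS}_{n+1}$ fails by Lemma 1.1, and so $\mathrm{FOS}_{P(k)}$ fails by Proposition 3.2. The converse is immediate.

For the last claim, start from the binary tree example. There $\sum_j\psi(v_j)>0$ on the compact set (3), and $\sum_j\psi(\omega_j)<0$. Both strict inequalities, and the rank $n$ of $Z$, persist under small perturbations of $Z$.

Each $n\times n$ minor of each $J_\sigma$ is a nonzero polynomial in the entries of $Z$, since $\operatorname{diag}(\sigma)-L$ is invertible. So we can choose the perturbation such that none of these minors vanishes. Suppose then that $J_\sigma v\ge0$ with $v\ne0$. At most $n-1$ components of $J_\sigma v$ vanish, and the corresponding rows are linearly independent. A small change of $v$ therefore gives $J_\sigma v>0$, which proves MFKQ. ∎

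The bound also has a global version.

**Corollary 3.6** (convex envelopes). *Let $\Psi(x)=a^\top x+b^\top|z|$ on $\mathbb R^n$, where $z=c+Zx+L|z|\in\mathbb R^s$. Put $k=s-\operatorname{rank}Z$, counting all switching variables. Then the convex envelope of $\Psi$ at any $x$ is the infimum of the energy over the $P(k)$-splits of $x$.*

*Proof.* The envelope is the infimum of the energy over all splits. Introduce a variable $t$ and the switching variables $z_0=t$ and $z=ct+Zx+L|z|$. This gives a function of the form (2) with defect $k$, which equals $t\Psi(x/t)$ for $t>0$.

Given a split of $x$, apply Proposition 3.2 to the vectors $\mu_j(x_j,1)$. We obtain $m=P(k)$ vectors $(v_l,t_l)$ with $\sum_lv_l=x$ and $\sum_lt_l=\sum_l|t_l|=1$. In particular, $t_l\ge0$. The weights $\mu_l'=(1-\delta)t_l+\delta/m$ and phases $v_l/\mu'_l$ form an $m$-split of $x$. By continuity, its energy tends to that of the given split as $\delta\downarrow0$. ∎

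## 4. Support conditions for nonlinear functions.

If FOS holds but SUP fails, the instability is caused by terms of higher order. We begin with a bound that needs no qualification. For $r=0$, its proof is the classical argument for the tangent plane criterion [2, 14].

**Theorem 4.1** (general phase rule). *If $\varphi\in C^1_{\rm abs}$ does not satisfy SUP at $\mathring x$, then $\pi(\varphi)\le r+2\le s+2$. For every $s$, the value $s+2$ is attained by a $C^\infty_{\rm abs}$ function satisfying LIKQ.*

*Proof.* Fix a ball about the origin and a destabilizing split in it, with energy $-\delta<0$. The vectors $(Zx_j,\varphi(x_j)-a^\top x_j)$ lie in a space of dimension $r+1$, and their weighted mean is $(0,-\delta)$. By Carathéodory's theorem for cones, there are $\nu_j\ge0$, at most $r+1$ of them nonzero, such that $y=\sum_j\nu_jx_j$ satisfies

$$Zy=0,\qquad\sum_j\nu_j\varphi(x_j)-a^\top y=-\delta .$$

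Let $\nu=\sum_j\nu_j$. For small $t>0$, give $x_j$ the weight $t\nu_j$, and add the phase $-ty/(1-t\nu)$ with weight $1-t\nu$. This is an $(r+2)$-split of the origin in the same ball. Since $\psi(v)=a^\top v$ on $\ker Z$, its energy is $-t\delta+o(t)<0$. Sharpness follows from the flat bumps example. ∎

That example is invisible to every Taylor expansion. We show next that far fewer phases suffice when second derivatives detect the instability.

Let $\varphi\in C^2_{\rm abs}$, and let the columns of $U$ be an orthonormal basis of $\ker Z$. With all derivatives taken at the origin, put

$$H_0=U^\top\nabla^2_{xx}f\,U,\qquad H_i=U^\top\nabla^2_{xx}F_i\,U,\qquad H(\lambda)=H_0+\sum_{i=1}^s\lambda_iH_i .$$

**Definition 4.2** (second-order support (SOS)). *We say that SOS holds if some $\lambda\in\mathbb R^s$ satisfies*

$$|\lambda|\le b+L^\top\lambda\qquad\text{and}\qquad H(\lambda)\succeq0 .$$

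*It holds strictly if some $\lambda$ satisfies all $s$ scalar inequalities strictly and $H(\lambda)\succ0$.*

These are the normal growth and curvature conditions of [8], applied to a linear shift of $\varphi$. To isolate the borderline case we use the perturbations

$$\varphi_\eta(x)=\varphi(x)+\eta\big(\|z(x)\|_1+\tfrac12\|x\|^2\big),\qquad\eta\in\mathbb R,$$

which have the same switching variables as $\varphi$.

**Theorem 4.3** (second-order phase rule). *Let $\varphi\in C^2_{\rm abs}$ satisfy LIKQ at $\mathring x$, and let $m$ be the largest integer with $m(m-1)/2\le s+1$.*

1. *If SOS fails, then $\pi(\varphi)\le m$.*
2. *For every $\eta\in\mathbb R$ with at most one exception, either $\varphi_\eta$ satisfies SUP or $\pi(\varphi_\eta)\le m$.*
3. *For no $s$ can $m$ be replaced by a smaller number in part 1 or in part 2.*

*Proof.* For part 1, write $\mathcal H(Y)=(\langle H_i,Y\rangle)_{i=1}^s$ and define

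$$V(c)=\inf\{\beta(p)+\langle H_0,Y\rangle:\ p\in\mathbb R_+^{2s},\ Y\succeq0,\ Gp-\mathcal H(Y)=c\}.$$

Since $L$ is strictly lower triangular, $G$ maps $\mathbb R^{2s}_+$ onto $\mathbb R^s$. So $V$ is convex, $V<+\infty$ everywhere, and $V(0)\le0$.

Suppose $V(0)=0$. Then $V$ is finite everywhere and has a subgradient $\lambda$ at $0$. For all $p\ge0$ and $Y\succeq0$ this gives

$$(b+L^\top\lambda-\lambda)^\top p^++(b+L^\top\lambda+\lambda)^\top p^-+\langle H(\lambda),Y\rangle\ge0,$$

which is SOS. As SOS fails, there must be $p\ge0$ and $Y\succeq0$ with

$$Gp=\mathcal H(Y),\qquad\beta(p)+\langle H_0,Y\rangle<0 .\tag{5}$$

If $N$ linear equations have a positive semidefinite solution, they have one whose rank $R$ satisfies $R(R+1)/2\le N$ [4, 15]. Fixing the $s+1$ values $\langle H_i,Y\rangle$, we may thus assume that $Y=BB^\top$, where $B$ has $m-1$ columns.

Take an $(m-1)\times m$ matrix whose rows are an orthonormal basis of the complement of $(1,\dots,1)$. Denote its columns by $o_j$, and put $y_j=\sqrt{2m}\,Bo_j$. Then

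$$\sum_jy_j=0,\qquad\sum_jy_jy_j^\top=2mY .$$

Since $m\ge2$, we can set $\zeta_1=mp^+$, $\zeta_2=-mp^-$, and $\zeta_j=0$ for $j>2$. By LIKQ, $Z$ has a right inverse $Z^\dagger$. Define

$$u_j=Z^\dagger\big(\zeta_j-L|\zeta_j|-\tfrac12\mathcal H(y_jy_j^\top)\big),\qquad x_j(t)=tUy_j+t^2u_j .$$

By (5), $\sum_ju_j=mZ^\dagger(Gp-\mathcal H(Y))=0$. Hence the points $x_j(t)$ with equal weights form an $m$-split of the origin.

Expanding $F_1,\dots,F_s$ in turn, and using $ZU=0$, gives $z(x_j(t))=t^2\zeta_j+o(t^2)$. Consequently,

$$\varphi(x_j(t))=a^\top x_j(t)+t^2\big(b^\top|\zeta_j|+\tfrac12y_j^\top H_0y_j\big)+o(t^2).$$

The energy of the split is $t^2(\beta(p)+\langle H_0,Y\rangle)+o(t^2)$. By (5), it is negative for small $t>0$.

For part 2, we first verify that strict SOS implies SUP, which is the sufficiency argument of [8]. Put $g=a+Z^\top\lambda$, and write $z=z(x)$, so that $z=O(\|x\|)$. Expanding $\varphi=f+\lambda^\top(F-z)$ gives

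$$\varphi(x)-g^\top x=(b+L^\top\lambda)^\top|z|-\lambda^\top z+\tfrac12x^\top\nabla^2_{xx}(f+\lambda^\top F)\,x+o(\|z\|+\|x\|^2).$$

From $Zx=z-L|z|+O(\|x\|^2)$ we get $x=Uy+O(\|z\|+\|x\|^2)$, where $y=U^\top x$. Up to errors $o(\|z\|+\|x\|^2)$, the quadratic term therefore equals $\frac12y^\top H(\lambda)y$, and $\|y\|^2$ equals $\|x\|^2$. By strictness, $\varphi(x)-g^\top x\ge c(\|z\|+\|x\|^2)$ near the origin for some $c>0$.

Passing from $\varphi$ to $\varphi_\eta$ adds $\eta$ to each component of $b$ and adds $\eta I$ to $H_0$. If SOS holds for one value of $\eta$, it thus holds strictly for all larger values. So there is at most one $\eta$ for which SOS holds and SUP fails. For every other $\eta$, either SUP holds or part 1 applies.

For part 3, take the traceless quadratics example. There $\operatorname{tr}H(\lambda)=-2\varepsilon(m-1)$ for all $\lambda$, so SOS fails, and $\pi(\varphi)=m$. Now let $0\le\eta<2\varepsilon$. Since $\varphi_\eta\ge\varphi$ with equality at the origin, $\pi(\varphi_\eta)\ge m$. The simplex split of radius $t$ in Lemma 2.6 has $z=0$ in every phase, so its energy is $(\eta/2-\varepsilon)t^2+O(t^4)$. Hence $\pi(\varphi_\eta)=m$ on a whole interval of $\eta$. ∎

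The bound $m$ grows like $\sqrt{2s}$. In contrast to the first-order rule, this rate does not extend to arbitrary bounded defect. For the coordinate axes example, which has defect three, the last argument gives $s-2\le\pi(\varphi_\eta)<\infty$ for all $0\le\eta<2\varepsilon$.

## 5. Complexity analysis for two-phase stability.

One might expect stability against two phases to be easier to test than stability against all splits. Unless P = NP, the opposite is true at defect one.

**Theorem 5.1.** *Consider functions* (2) *with rational data and defect one. Then FOS, and equivalently $\mathrm{FOS}_4$, can be tested in polynomial time. Testing $\mathrm{FOS}_2$ is co-NP-complete.*

*Proof.* Any $g$ with $\psi(v)\ge g^\top v$ for all $v$ agrees with $a$ on $\ker Z$. So it has the form $g=a+Z^\top\lambda$. By the proof of Proposition 3.2, FOS therefore holds if and only if some $\lambda$ satisfies

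$$\beta(p)\ge\lambda^\top Gp\quad\text{for all }p\in C .$$

It suffices to impose this on the extreme rays described before Lemma 3.3. Each is determined by its support, which has at most two elements. This leaves a linear program with $O(s^2)$ constraints, analogous to the one derived under LIKQ in [19, sect. 4].

A violation of $\mathrm{FOS}_2$ is certified by definite signatures for $\zeta(v)$ and $\zeta(-v)$. Once these are fixed, finding $v$ with $\psi(v)+\psi(-v)\le-1$ is a linear feasibility problem. Thus the test belongs to co-NP.

For hardness we use the NP-complete problem PARTITION [6]. Given positive integers $c_1,\dots,c_N$, it asks whether $c^\top\sigma=0$ for some $\sigma\in\{-1,1\}^N$. For $x\in\mathbb R^N$ and $u\in\mathbb R^{N-1}$, define

$$\psi(x,u)=|c^\top x|+\sum_{i<N}c_i\,\big|u_i-|x_i|+|x_N|\big|-\tfrac12|x_N| .$$

There are $2N$ switching variables and $Z$ has rank $2N-1$, so the defect is one. Choose $\sigma\in\{-1,1\}^N$ with $x_i=\sigma_i|x_i|$. The triangle inequality gives

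$$\begin{aligned}\tfrac12\big(\psi(x,u)+\psi(-x,-u)\big)&\ge|c^\top x|+\sum_{i<N}c_i\big||x_i|-|x_N|\big|-\tfrac12|x_N|\\&\ge\big(|c^\top\sigma|-\tfrac12\big)|x_N| .\end{aligned}$$

If there is no partition, then $|c^\top\sigma|\ge1$, and $\mathrm{FOS}_2$ holds. If $c^\top\sigma=0$ for some $\sigma$, then $\psi(\sigma,0)+\psi(-\sigma,0)=-1$, and $\mathrm{FOS}_2$ fails. ∎

## 6. Summary and outlook.

We studied how many phases are needed to reveal the absence of a supporting hyperplane for a function in abs-normal form. To first order, the worst case at defect $k$ is $2^{k+O(\log k)}$, whatever the size of the evaluation program. It is exactly two under LIKQ and exactly four at defect one. The same upper bounds apply to convex envelopes of piecewise linear functions and to complementarity cones with $k$ equations.

For nonlinear functions with $s$ active switching variables, the worst case is $s+2$. For $C^2$ data under LIKQ, it drops to the largest $m$ with $m(m-1)/2\le s+1$ whenever second-order support fails.

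We have not determined $P(k)$ exactly for $k\ge2$, where a factor of at most $6(k+1)^2$ separates our bounds. We know of no example requiring more than $2^{k+1}$ phases. It is also open whether the square-root rate of Theorem 4.3, which fails at defect three, persists at defects one and two.
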